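# A self-adaptive hybrid Popov method for equilibrium problems with a Minty solution, and the memory it needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wairojjana et al. gave a weak convergence theorem for a self-adaptive Popov method on pseudomonotone equilibrium problems. We keep the Lipschitz-type condition, and convexity and lower semicontinuity in the second variable. We replace pseudomonotonicity by the existence of a Minty solution, and weak upper semicontinuity by norm upper semicontinuity. Under these assumptions a hybrid Popov method converges strongly without knowing the Lipschitz-type constants. The number $m(n)$ of half-spaces stored at iteration $n$ may tend to infinity arbitrarily slowly, whereas shrinking projection methods store $n$. For $p>2$, memory $\ln\ln n/\ln(p-1)+O(1)$ limits the iterates to $O(\varepsilon^{-p})$ jumps of size $\varepsilon$, and memory $O(\ln n)$ gives $O(\varepsilon^{-2})$.

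We prove converses, in infinite dimension, for deterministic hybrid methods that evaluate the operator near the current iterate and reduce the residual at a polynomial rate. In this class bounded memory cannot ensure even weak convergence, the constant $1/\ln(p-1)$ is exact, and the exponent $2$ is optimal and requires memory of order at least $\ln n/\ln\ln n$.

## 1. Introduction

Throughout, $E$ is a real Hilbert space, $K\subset E$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$ vanishes on the diagonal. We study the equilibrium problem
$$\text{find }x^*\in K\text{ with }f(x^*,y)\ge0\text{ for all }y\in K. \tag{EP}$$
Variational inequalities, saddle point problems and Nash games can be written in this form [2]. The solution set is denoted by $EP(f,K)$, and the set of *Minty solutions* is
$$S=\{q\in K: f(y,q)\le0\text{ for all }y\in K\}.$$

Lyashko and Semenov [9] extended Popov's method [13] to (EP). With variable stepsizes, their scheme reads
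$$\begin{cases}x_{n+1}=\operatorname{argmin}_{y\in K}\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ y_{n+1}=\operatorname{argmin}_{y\in K}\{\lambda_{n+1}f(y_n,y)+\frac12\|x_{n+1}-y\|^2\}.\end{cases}\tag{1.1}$$
Wairojjana et al. [16] equipped (1.1) with a self-adaptive stepsize that involves the Lipschitz-type constants. Their Theorem 3.4 states weak convergence for solvable problems in which $f$ is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and subdifferentiable in the second. Later work includes adaptive steps for locally Lipschitz monotone operators [12] and residual bounds for Popov's method when only $S\ne\emptyset$ is assumed [3]. Under that assumption alone, however, (1.1) need not converge to a solution (Example 5.1).

Convergence without monotonicity has been obtained by accumulating cutting half-spaces. Ye and He [18] did this for variational inequalities in $\mathbb R^d$. Strodiot, Vuong and Nguyen [15] and Dinh and Kim [5] treated (EP) in Hilbert space; see also [4]. Ye [17] projects onto a single half-space, but selects it among all those generated so far. Dinh et al. [6] report strong convergence, with adaptive steps and without joint weak continuity, by projecting onto the intersection of $K$ with a suitably chosen half-space. Strong convergence under $S\ne\emptyset$ is therefore known. To our knowledge, the number of half-spaces that must be kept has not been determined.

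This paper answers that question for *local hybrid methods* (Definition 4.2). Let $J(\varepsilon)$ count the jumps of size $\varepsilon$ made by the iterates.

| Guarantee when $S\neq\emptyset$ | Sufficient memory (Theorem 3.4) | Necessary memory (Theorem 4.5) |
|---|---|---|
| convergence | any $m(n)\to\infty$ | $m(n)\to\infty$ |
| $J(\varepsilon)=O(\varepsilon^{-p})$, $p>2$ | $\frac{\ln\ln n}{\ln(p-1)}+O(1)$ | $(1-o(1))\frac{\ln\ln n}{\ln(p-1)}$ |
| $J(\varepsilon)=O(\varepsilon^{-2})$ | $1+\log_4n$ | $\Omega(\ln n/\ln\ln n)$ |

Several ingredients are borrowed. The anchored projection is due to Haugazeau [7]; see also [14]. Its combination with a single proximal step follows Malitsky and Semenov [10] and Hieu [8]. Bounding jumps through nearby paths of finite length is a standard device [11]. Our contributions are the multiscale rule for discarding half-spaces and the lower bounds.

Section 2 fixes notation and assumptions. Section 3 presents the algorithm and the convergence theorem. Section 4 turns to variational inequalities and proves the lower bounds. Section 5 gives two examples.

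## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$.

**Definition 2.1.** The bifunction $f$ is

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *of Lipschitz type* if there are $c_1,c_2>0$ with
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in K).$$

**Definition 2.2.** For a sequence $\{x_n\}$ and $\varepsilon>0$, let $J(\varepsilon)$ be the supremum of all $k$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$ with $\|x_{t_j}-x_{s_j}\|\ge\varepsilon$ for every $j$.

A sequence converges strongly exactly when $J(\varepsilon)<\infty$ for all $\varepsilon>0$. Bounds on $J$ are thus a quantitative form of strong convergence. We measure the accuracy of $y\in K$ by the residual
$$R(y)=\sup_{z\in K}\frac{-f(y,z)}{1+\|z-y\|},$$
which vanishes exactly on $EP(f,K)$.

**Lemma 2.3** [1]. Let $x\in E$.

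(i) $u=P_C(x)$ if and only if $u\in C$ and $\langle x-u,z-u\rangle\le0$ for all $z\in C$.

(ii) If $g:K\to\mathbb R$ is convex and lower semicontinuous, then $g+\frac12\|x-\cdot\|^2$ has a unique minimizer $u$ on $K$, and $g(z)-g(u)\ge\langle x-u,z-u\rangle$ for all $z\in K$.

**Lemma 2.4** (affine Farkas lemma). If a closed half-space contains a nonempty set $\{z:\langle z,v_j\rangle\ge\beta_j,\ 1\le j\le k\}$, then it contains $\{z:\sum_jt_j(\langle z,v_j\rangle-\beta_j)\ge0\}$ for some $t_j\ge0$ with $\sum_j t_j=1$.

**Assumption 1.**

- (f1) $f(x,x)=0$ on $K$, and $S\ne\emptyset$.
- (f2) $f$ is of Lipschitz type on $K$.
- (f3) $f(\cdot,y)$ is upper semicontinuous in norm for each $y\in K$.
- (f4) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in K$.

The hypotheses of [16, Theorem 3.4] imply Assumption 1, because pseudomonotonicity gives $EP(f,K)\subset S$ and subdifferentiability gives lower semicontinuity. By (f4), $S$ is closed and convex.

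## 3. An algorithm and its convergence analysis

For an iterate $x_j$, put $a_j=\|x_j-x_0\|^2$ and
$$W_j=\{z:\langle x_0-x_j,z-x_j\rangle\le0\}=\{z:\|z-x_j\|^2\le\|z-x_0\|^2-a_j\}.\tag{3.1}$$

---

**Algorithm 1** (Hybrid Popov method with sparse memory)

**Initialization.** Choose $x_0=y_0=y_{-1}\in K$, $\lambda_0>0$, $\mu\in(0,\frac14)$ and positive integers $T_1\le T_2\le\cdots$ tending to infinity. Set $Q_0=E$ and $j_k(0)=0$ for all $k$. For $n\ge0$, perform the following steps.

**Step 1.** Compute
$$y_{n+1}=\operatorname{argmin}_{y\in K}\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2\}$$
and $\Delta_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})$. Set $\lambda_{n+1}=\lambda_n$ if
$$\lambda_n\Delta_n\le\mu\big(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2\big),\tag{3.2}$$
and $\lambda_{n+1}=\lambda_n/2$ otherwise.

**Step 2.** Compute $x_{n+1}=P_{Q_n\cap H_n}(x_0)$, where
$$H_n=\{z\in E:\langle x_n-y_{n+1},z-y_{n+1}\rangle+\lambda_nf(y_n,y_{n+1})\le0\}.$$

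**Step 3.** For each $k$, set
$$j_k(n+1)=\begin{cases}n+1,&\text{if }n+1\le T_k\text{ or }a_{n+1}-a_{j_k(n)}>a_{n+1}/T_k,\\ j_k(n),&\text{otherwise.}\end{cases}$$
Put $Q_{n+1}=\bigcap_kW_{j_k(n+1)}$.

---

Every $k$ with $T_k\ge n$ has $j_k(n)=n$. Hence $Q_n$ is described by at most
$$1+\#\{k:T_k<n\}\tag{3.3}$$
half-spaces, each stored as one vector. By duality, Step 2 is a quadratic program with one variable per half-space, and it does not involve $K$.

Write $D=\operatorname{dist}(x_0,S)$, $d_n=x_{n+1}-x_n$ and $r_n=y_{n+1}-x_n$, with $d_{-1}=r_{-1}=0$. By Lemma 2.3(i), Step 3 satisfies
$$Q_n\cap H_n\subset Q_{n+1}\subset W_{n+1}.\tag{3.4}$$
The next two lemmas use no other property of Step 3.

**Lemma 3.1.** Under Assumption 1 the algorithm is well defined. Moreover, $a_n\le a_{n+1}\le D^2$, $\sum_n\|d_n\|^2\le D^2$, and $\{x_n\}$ has diameter at most $D$.

*Proof.* Lemma 2.3(ii) gives
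$$\lambda_nf(y_n,z)-\lambda_nf(y_n,y_{n+1})\ge\langle x_n-y_{n+1},z-y_{n+1}\rangle\qquad(z\in K).\tag{3.5}$$
Thus $S\subset H_n$, and (3.4) gives $S\subset Q_n$ by induction. So all projections exist and $a_n\le D^2$. Since $x_{n+1}\in W_n$, (3.1) yields $\|d_n\|^2\le a_{n+1}-a_n$. Finally, $P_S(x_0)\in W_n$ means that $x_n$ lies in the ball with diameter $[x_0,P_S(x_0)]$. ∎

**Lemma 3.2.** Under Assumption 1 there is $N\ge1$ such that $\lambda_n$ has a constant value $\lambda>0$ for $n\ge N-1$. For every such $N$,
$$\sum_{n\ge N}\|r_n\|^2\le\|r_{N-1}-r_{N-2}\|^2+\frac{8D^2}{1-4\mu},\qquad\sum_{n\ge N}R(y_n)^2<\infty.\tag{3.6}$$

*Proof.* By (f2), test (3.2) holds whenever $\lambda_n\le\mu/\max\{c_1,c_2\}$. So there are finitely many halvings.

Let $n\ge N$. The inclusion $x_{n+1}\in H_n$, and (3.5) at index $n-1$ with $z=y_{n+1}$, give
$$\|r_n\|^2-\langle r_n,d_n\rangle\le-\lambda f(y_n,y_{n+1})\le\lambda\Delta_n+\langle r_{n-1},y_{n+1}-y_n\rangle.\tag{3.7}$$
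Put $g_n=\|r_n-r_{n-1}\|^2$. Since $y_{n+1}-y_n=r_n-r_{n-1}+d_{n-1}$, inequality (3.7) implies
$$\|r_n\|^2+\|r_{n-1}\|^2+g_n\le2\langle r_n,d_n\rangle+2\langle r_{n-1},d_{n-1}\rangle+2\lambda\Delta_n.$$
From (3.2) and $\|u+v\|^2\le\|u\|^2/(4\mu)+\|v\|^2/(1-4\mu)$ we get
$$2\lambda\Delta_n\le\tfrac12(g_n+g_{n-1})+\tfrac{2\mu}{1-4\mu}\big(\|d_{n-1}\|^2+\|d_{n-2}\|^2\big).$$
Using also $2\langle r,d\rangle\le\frac12\|r\|^2+2\|d\|^2$, we obtain
$$\|r_n\|^2+g_n\le g_{n-1}+4\|d_n\|^2+4\|d_{n-1}\|^2+\tfrac{4\mu}{1-4\mu}\big(\|d_{n-1}\|^2+\|d_{n-2}\|^2\big).$$
Summation and Lemma 3.1 prove the first bound in (3.6). It follows that $\sum\|y_{n+1}-y_n\|^2<\infty$, so the numbers
$$\eta_n=\mu\big(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2\big)+(\|r_{n-1}\|+\|r_n\|)\|y_{n+1}-y_n\|$$
are summable. By (3.5), (3.7) and (3.2),
$$\lambda f(y_n,z)\ge-\|r_n\|\,\|z-y_n\|-\eta_n\qquad(z\in K).$$
Hence $\lambda R(y_n)\le\|r_n\|+\eta_n$, which gives the second bound. ∎

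**Lemma 3.3.** Under Assumption 1, fix $k$ and put $T=T_k$ and $z_n=x_{j_k(n)}$. Then
$$\sup_n\|x_n-z_n\|\le\frac D{\sqrt T},\qquad\sum_n\|z_{n+1}-z_n\|\le3D\sqrt T.$$

*Proof.* Write $a=a_{j_k(n)}$ and $a'=a_{n+1}$. Since $x_{n+1}\in Q_n\subset W_{j_k(n)}$,
$$\|x_{n+1}-z_n\|^2\le a'-a.$$
If $j_k(n+1)=j_k(n)$, then $a'-a\le D^2/T$. Otherwise $z_{n+1}=x_{n+1}$. This proves the first bound.

For $n\le T$ we have $z_n=x_n$. By Lemma 3.1 and the Cauchy–Schwarz inequality, this part of the path has length at most $D\sqrt T$. At every later change of $j_k$ we have $a'-a>a'/T$, so
$$\|z_{n+1}-z_n\|\le\sqrt{a'-a}\le\sqrt T\,\frac{a'-a}{\sqrt{a'}}\le2\sqrt T\big(\sqrt{a'}-\sqrt a\big).$$
These terms telescope to at most $2D\sqrt T$. ∎

**Theorem 3.4.** Let $f$ satisfy Assumption 1, and let $\{x_n\}$, $\{y_n\}$ be generated by Algorithm 1.

(i) Both sequences converge strongly to a point $x^*\in EP(f,K)$ with $\|x^*-x_0\|\le D$, and $\min_{k\le n}R(y_k)=o(n^{-1/2})$. If $f$ is pseudomonotone, then $x^*$ is the solution nearest to $x_0$.

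(ii) If $T_k\ge16D^2/\varepsilon^2$, then $J(\varepsilon)\le6D\sqrt{T_k}/\varepsilon$.

(iii) Given any nondecreasing unbounded $m(n)\ge1$, the $T_k$ can be chosen so that $Q_n$ uses at most $m(n)$ half-spaces.

(iv) Let $p>2$ and $T_k=\lceil2^{(p-1)^{k-1}}\rceil$. Then $J(\varepsilon)\le3(4D/\varepsilon)^p$, and for $n\ge2$ the set $Q_n$ uses at most $2+\ln(\log_2n)/\ln(p-1)$ half-spaces.

(v) Let $T_k=4^k$. Then $J(\varepsilon)\le48D^2/\varepsilon^2$, and for $n\ge1$ the set $Q_n$ uses at most $1+\log_4n$ half-spaces.

*Proof.* (i) Each path $\{z_n\}$ in Lemma 3.3 has finite length and therefore converges. Thus
$$\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|\le2D/\sqrt{T_k}\quad\text{for every }k.$$
Hence $x_n\to x^*$, with $\|x^*-x_0\|\le D$. By Lemma 3.2, $r_n\to0$ and $R(y_n)\to0$. So $y_n\to x^*\in K$, and (f3) gives $f(x^*,z)\ge\limsup_n f(y_n,z)\ge0$ for all $z\in K$. The residual rate follows from $\sum_{n/2\le k\le n}R(y_k)^2\to0$. If $f$ is pseudomonotone, then $x^*\in EP(f,K)\subset S$, which forces $x^*=P_S(x_0)$.

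(ii) Here $\|x_n-z_n\|\le\varepsilon/4$. Each $\varepsilon$-jump of $\{x_n\}$ therefore uses at least $\varepsilon/2$ of the length of $\{z_n\}$.

(iii) Choose $T_k$ with $m(T_k)\ge k+1$ and apply (3.3).

(iv), (v) The storage bounds follow from (3.3). If $\varepsilon>D$, then $J(\varepsilon)=0$ by Lemma 3.1. Otherwise put $t=16D^2/\varepsilon^2\ge16$ and take the first $k$ with $T_k\ge t$. Then $k\ge2$ and $T_{k-1}<t$. This gives $T_k\le2t^{p-1}$ in case (iv) and $T_k\le4t$ in case (v). Now apply (ii). ∎

## 4. Application to variational inequality problems

Let $f(x,y)=\langle G(x),y-x\rangle$ with $G:K\to E$. The quantities in Algorithm 1 become
$$y_{n+1}=P_K(x_n-\lambda_nG(y_n)),\qquad\Delta_n=\langle G(y_{n-1})-G(y_n),y_{n+1}-y_n\rangle.$$
If $G$ is $L$-Lipschitz, then (f2)–(f4) hold with $c_1=c_2=L/2$.

**Corollary 4.1.** Let $G$ be Lipschitz, and suppose that some $q\in K$ satisfies $\langle G(y),y-q\rangle\ge0$ for all $y\in K$. Then all conclusions of Theorem 3.4 hold. Each iteration uses one value of $G$ and one projection onto $K$.

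We now show that the memory cannot be reduced much further, even for $K=E$. In that case
$$H_n=\{z:\langle G(y_n),z-y_n\rangle\le0\}.$$
Let $\mathcal G_L$ be the set of $L$-Lipschitz operators on $E$ that have a Minty solution of norm at most $3$.

**Definition 4.2.** Consider a deterministic procedure that starts from $x_0=y_0=0$ and $Q_0=E$, and sees $G$ only through $G(y_0),G(y_1),\dots$. After receiving $G(y_n)$, it outputs a point $y_{n+1}$ and a finite list of closed half-spaces with intersection $Q_{n+1}$. It then sets $x_{n+1}=P_{Q_{n+1}}(0)$. We call it a *local hybrid method* if there are $L,\Lambda,C,\alpha>0$ such that, for every $G\in\mathcal G_L$:

(a) $\|y_{n+1}-x_n\|\le\Lambda\|G(y_n)\|$;

(b) $Q_{n+1}\supset Q_n\cap H_n$ and $\|x_{n+1}\|\ge\|x_n\|$;

(c) $\min_{k\le n}\|G(y_k)\|\le Cn^{-\alpha}$ for $n\ge1$.

The method has *memory* $m$, a nondecreasing integer function, if on $\mathcal G_L$ the list defining $Q_n$ has at most $m(n)$ members.

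Such a method may select, average, weaken or ignore half-spaces, and its decisions may depend on the whole history. Condition (a) stops it from returning to old points to rebuild discarded cuts.

Algorithm 1 is a local hybrid method. It remains one if Step 3 is replaced by any deterministic choice of finitely many half-spaces satisfying (3.4). Indeed, (3.4) gives $x_{n+1}=P_{Q_{n+1}}(0)$ and (b). With $\Lambda=\lambda_0$ and $L=2\mu/\lambda_0$, no halving occurs and $r_n=-\lambda_0G(y_n)$. A Minty solution of a continuous operator on $E$ is a zero, so $\|G(0)\|\le3L$. Thus (3.6) with $N=1$ gives (c) with $\alpha=\frac12$.

**The test operators.** Fix a local hybrid method and orthonormal vectors $e_0,e_1,\dots$. Put $\gamma=\min\{L/9,1/(17\Lambda)\}$. We build $G$ on consecutive intervals $[h_{i-1},h_i]$, called *stages*, with $h_0=1$, subject to the following rules.

- Each stage has length at most $1/16$, and the construction stops if $h_i\ge3/2$.
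- A nonincreasing sequence $b_i\in(0,1/16]$ is fixed in advance, and $h_i-h_{i-1}\ge b_i$.
- The curve $\theta(h)\perp e_0$ is continuous, with $\theta(1)=0$ and $\|\theta\|\le\frac12$. In the first half of stage $i$ it moves affinely by at most $\sqrt{h_i-h_{i-1}}$. In the second half it is constant.
- The function $\varphi$ is affine on each stage, with $\varphi(h_i)=\gamma b_{i+3}$.

Define
$$\Gamma(h)=\sqrt{h-\|\theta(h)\|^2}\,e_0+\theta(h),\qquad G(y)=-\varphi(t)\Gamma(t),\quad t=\max\{1,\|y\|^2\}.$$
After finitely many stages, we can complete the definition by keeping $\theta$ constant, lowering $\varphi$ affinely to $0$ over an interval of length $1/16$, and setting $G=0$ beyond it. If there are infinitely many stages, then $b_i\to0$, and we set $G=0$ for $t\ge\lim h_i$.

We have $\|\Gamma(h)\|^2=h\le2$. The $e_0$-coordinates of $\Gamma(h)$ and $\Gamma(t)$ are at least $\sqrt3/2$, so they differ by at most $(|h-t|+\|\theta(h)-\theta(t)\|)/\sqrt3$. Therefore
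$$\|\Gamma(h)-\Gamma(t)\|^2\le\tfrac23(h-t)^2+\tfrac53\|\theta(h)-\theta(t)\|^2.\tag{4.1}$$
On a stage of length $s$, and on the completing interval, this gives $\|\Gamma'\|\le3/\sqrt s\le1/s$. There we also have $\varphi\le\gamma s$ and $|\varphi'|\le\gamma$. So $\varphi\Gamma$ is $3\gamma$-Lipschitz and $G$ is $9\gamma$-Lipschitz. Moreover,
$$\langle y,\Gamma(t)\rangle\le t\le2<\langle3e_0,\Gamma(t)\rangle,\tag{4.2}$$
so $3e_0$ is a Minty solution. Hence $G\in\mathcal G_L$.

Let $n_i$ be the first index with $\|y_{n_i}\|^2>h_i$. Before that index, $\|G(y_n)\|\ge\gamma b_{i+3}$. Applying (c) to the operator completed after stage $i$ gives
$$n_i\le1+\big(C/(\gamma b_{i+3})\big)^{1/\alpha}.\tag{4.3}$$
The run up to and including $y_{n_i}$ and $Q_{n_i}$ depends only on the first $i$ stages. We may therefore choose stage $i+1$ after inspecting the list that defines $Q_{n_i}$.

Put $t_n=\max\{1,\|y_n\|^2\}$. For a finitely supported probability measure $\nu$, let
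$$Z_\nu=\Big\{z:\int(\langle z,\Gamma(t)\rangle-t)\,d\nu(t)\ge0\Big\}.$$
By (4.2), $3e_0\in Z_\nu$ and $H_n\supset Z_{\delta_{t_n}}$, where $\delta_t$ is the Dirac measure. Since $2\langle\Gamma(h),\Gamma(t)\rangle-2t=h-t-\|\Gamma(h)-\Gamma(t)\|^2$, inequality (4.1) shows that, for $\nu$ supported in $[1,h]$,
$$\int\|\theta(h)-\theta(t)\|^2d\nu\le\frac15\int(h-t)\,d\nu\quad\Longrightarrow\quad\Gamma(h)\in Z_\nu.\tag{4.4}$$

The next lemma says that the iterates follow $\Gamma$ as long as the stored half-spaces do not block it.

**Lemma 4.3.** Suppose that $i$ stages have been built and that $\Gamma(h_j)\in Q_{n_j}$ for all $j<i$. Then $n_0<\dots<n_i$. If $i\ge1$ and $n_{i-1}\le n<n_i$, then $t_n$ lies in stage $i$ or in the second half of stage $i-1$. If also $\Gamma(h_i)\in Q_{n_i}$, then
$$\|x_{n_i}-\Gamma(h_i)\|\le\tfrac12\sqrt{b_{i+1}}.\tag{4.5}$$

*Proof.* We prove the first two assertions by induction on $i$, together with
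$$\|y_{n_i}-x_{n_i-1}\|\le b_{i+1}/12.\tag{4.6}$$
For $i=0$, this follows from (a), because $\Lambda\|G\|\le b_3/12$ everywhere.

Assume (4.6) and $\Gamma(h_i)\in Q_{n_i}$. Then
$$\sqrt{h_i}-b_{i+1}/12\le\|x_{n_i-1}\|\le\|x_{n_i}\|\le\sqrt{h_i}.\tag{4.7}$$
Hence $\|y_{n_i}\|^2\le h_i+b_{i+1}/4\le h_{i+1}$, and so $n_{i+1}>n_i$.

We claim that $\|y_n\|\ge\sqrt{h_i}-b_{i+1}/6$ for $n_i\le n<n_{i+1}$. This holds at $n_i$. If it holds at $n$, then $t_n\ge\max\{1,h_i-b_{i+1}/2\}$, so $t_n$ lies in stage $i+1$ or in the second half of stage $i$. Consequently $\Lambda\|G(y_n)\|\le b_{i+2}/12$, and (a), (b) and (4.7) give the claim at $n+1$. Taking $n=n_{i+1}-1$ proves (4.6) for $i+1$.

Finally, Lemma 2.3(i) and (4.7) give $\|x_{n_i}-\Gamma(h_i)\|^2\le h_i-\|x_{n_i}\|^2\le b_{i+1}/4$. ∎

**The choice of stages.** The curve will move on $M+1$ scales, so that $M$ half-spaces always leave one scale unguarded. Put $\ell=M+1$, $\kappa=(45\ell)^{-1/2}$ and $w(t)=\operatorname{dist}(t,2\mathbb Z)$. Fix numbers $\rho_k(j)\in(0,\frac12]$ for $1\le k\le\ell$ and $j\ge0$.

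We keep counters $u_1,\dots,u_\ell$, initially zero. At the end of each stage they determine scales $\sigma_k$ and the point $\theta=\sum_k\theta_ke_k$ through
$$\sigma_0=\tfrac12,\qquad\sigma_k=\sigma_{k-1}\rho_k(u_k),\qquad\theta_k=\kappa\sigma_{k-1}\,w\Big(\sum_{j<u_k}\rho_k(j)\Big).$$
A *stage of level $k$* has length $\sigma_k^2$, computed before the stage. It increases $u_k$ by one and resets $u_{k+1},\dots,u_\ell$ to zero.

Such a stage leaves $\theta_l$ unchanged for $l<k$ and moves $\theta_k$ by at most $\kappa\sigma_k$. For $l>k$, it returns $\theta_l$ to zero from a value at most $\kappa\sigma_k$. The rules for $\theta$ are therefore respected.

**Lemma 4.4.** As long as the lists at times $n_0,n_1,\dots$ have at most $M$ members, the levels can be chosen so that $\Gamma(h_i)\in Q_{n_i}$ for every $i$.

*Proof.* We first show that, at the end $h$ of any stage and with the current scales,
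$$0\le\theta_l(t)\le\kappa\max\{\sigma_{l-1},\sqrt{2(h-t)}\}\qquad(1\le t\le h).\tag{4.8}$$
This is clear at $h=1$. Consider a stage $[h,h']$ of level $k$. For $l\le k$ the scale $\sigma_{l-1}$ does not change, so (4.8) persists. For $l>k$ we have the stronger bound
$$0\le\theta_l(t)\le\kappa\sqrt{2(h'-t)}\qquad(1\le t\le h').\tag{4.9}$$
Indeed, $\theta_l$ vanishes on the second half of the stage, and for earlier $t$ the old scales satisfy $\sigma_{l-1}\le\sigma_k\le\sqrt{2(h'-t)}$.

For $\nu$ supported in $[1,h]$, call $\tau=\int(h-t)\,d\nu$ its *age* at $h$. Call $\nu$ *safe* at $h$ if
$$\int(\theta_l(h)-\theta_l(t))^2d\nu\le9\kappa^2\tau\qquad(1\le l\le\ell).$$
Convex combinations of safe measures are safe. By (4.4), safety implies $\Gamma(h)\in Z_\nu$. It therefore suffices to prove that each half-space listed at time $n_i$ contains $Z_\nu$ for some $\nu$ safe at $h_i$. For $i=0$, take $\nu=\delta_1$.

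Assume this for $i$, and fix one such measure for each listed half-space. There are at most $M$ ages, so one of the $M+1$ disjoint intervals $(\sigma_k^2,\sigma_{k-1}^2)$ contains none of them. Give stage $i+1$ this level $k$, and write $h'=h_i+\sigma_k^2$.

Let $\nu$ be one of the fixed measures, of age $\tau$ at $h_i$. Its age at $h'$ is $\tau'=\tau+\sigma_k^2$. The safety inequalities at $h'$ hold for $l<k$ because $\theta_l$ is unchanged, and for $l>k$ by (4.9). For $l=k$ there are two cases.

- If $\tau\le\sigma_k^2$, the triangle inequality in $L^2(\nu)$ bounds the integral by $\kappa^2(3\sqrt\tau+\sigma_k)^2\le9\kappa^2\tau'$.
- If $\tau\ge\sigma_{k-1}^2$, then (4.8) at $h'$ bounds it by $\kappa^2(\sigma_{k-1}^2+2\tau')\le3\kappa^2\tau'$.

Next let $n_i\le n<n_{i+1}$. By Lemma 4.3, $\theta_l(t_n)=\theta_l(h')$ for $l<k$, and $|\theta_k(t_n)-\theta_k(h')|\le\kappa\sigma_k$. The last difference vanishes unless $h'-t_n\ge\sigma_k^2/2$. Together with (4.9), this shows that $\delta_{t_n}$ is safe at $h'$.

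By (b), $Q_{n_{i+1}}$ thus contains a nonempty finite intersection of sets $Z_\nu$ with $\nu$ safe at $h'$. Lemma 2.4 completes the induction. ∎

**Theorem 4.5.** Consider a local hybrid method with memory $m$.

(i) If $m(n)\le M$ for all $n$ and $\dim E\ge M+2$, then for some $G\in\mathcal G_L$ the sequence $\{x_n\}$ does not converge weakly.

(ii) Let $\dim E=\infty$. Suppose that there are $C_0\ge1$ and $p>0$ with $J(\varepsilon)\le C_0\varepsilon^{-p}$ for all $\varepsilon>0$ and all $G\in\mathcal G_L$. Then $p\ge2$, and
$$\liminf_{n\to\infty}\frac{m(n)}{\ln\ln n}\ge\frac1{\ln(p-1)}\quad\text{if }p>2,\qquad\liminf_{n\to\infty}\frac{m(n)\ln\ln n}{\ln n}>0\quad\text{if }p=2.$$

*Proof.* (i) Take $\rho_k(j)=1/(j+2)$. Let $b_i$ be the least length that any of the first $i$ stages can have. This is a minimum over finitely many choices of levels, so it is positive.

Each value of $(u_1,\dots,u_k)$ precedes at most one stage of level $k$, and $\sum_j\rho_k(j)^2<2/3$. The total length of all stages is therefore at most $\frac14\sum_{k=1}^\ell(2/3)^k<\frac12$. So the construction of Lemma 4.4 never stops, and it defines an operator in $\mathcal G_L$.

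Let $k$ be the smallest level used infinitely often. From some stage on, $\sigma_{k-1}$ is constant and $u_k$ increases to infinity in unit steps. Since $\rho_k(j)\to0$ and $\sum_j\rho_k(j)=\infty$, both $0$ and $\kappa\sigma_{k-1}$ are cluster values of $\theta_k(h_i)$. By (4.5) and $b_i\to0$, both are cluster values of $\langle x_{n_i},e_k\rangle$.

(ii) *The exponent is at least 2.* Let $0<\sigma\le\frac14$ and $b_i=\sigma^2/64$. In place of the counters, let every stage have length $\sigma^2$, and let stage $i$ add $\frac\sigma4e_i$ to $\theta$. Then
$$\|\theta(h_i)-\theta(t)\|^2\le(h_i-t)/8\qquad(1\le t\le h_i).$$
By (4.4), $\Gamma(h_i)$ lies in every $H_n$ with $n<n_i$, and hence in $Q_{n_i}$. By (4.5), every stage produces a jump of size at least $\sigma/8$. Thus $J(\sigma/8)\ge1/(2\sigma^2)$, and letting $\sigma\to0$ gives $p\ge2$.

*The memory bounds.* Fix $M\ge0$, with $\ell$ and $\kappa$ as above. Take ratios $\rho_k(j)=1/B_k$ independent of $j$, where
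$$A=8\ell C_0(2/\kappa)^p,\qquad B_k=\lceil A\sigma_{k-1}^{2-p}\rceil.$$
The scales are now constant. Put $b_i=\kappa^2\sigma_\ell^2$ for all $i$, and let $N_M$ be the ceiling of the right side of (4.3).

Suppose that $m(N_M)\le M$. Then Lemma 4.4 applies until $h_i\ge3/2$. The stages of some level $k$ have total length at least $1/(2\ell)$, so there are at least $1/(2\ell\sigma_k^2)$ of them. There are at most $\sigma_{k-1}^{-2}$ stages of level less than $k$. These split the stages of level $k$ into at most $2\sigma_{k-1}^{-2}$ runs, each starting with $u_k=0$.

Within a run, each successive block of $B_k$ stages of level $k$ moves $\theta_k$ by exactly $\kappa\sigma_{k-1}$. The error in (4.5) is at most $\kappa\sigma_{k-1}/4$. So each block produces a jump of size at least $\varepsilon=\kappa\sigma_{k-1}/2$. Since $B_k\ge8\ell$,
$$J(\varepsilon)\ge\frac1{2\ell\sigma_k^2B_k}-\frac2{\sigma_{k-1}^2}\ge\frac{B_k}{4\ell\sigma_{k-1}^2}\ge2C_0\varepsilon^{-p},$$
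a contradiction. Thus $m(N_M)>M$ for every $M$. Because $m$ is nondecreasing, $n<N_{m(n)}$ for every $n$.

It remains to estimate $N_M$. We have
$$\ln(1/\sigma_k)\le(p-1)\ln(1/\sigma_{k-1})+\ln(2A),\qquad\ln(2A)=O(\ln(M+2)).$$
Therefore, with $C_1$ independent of $n$,
$$\ln n\le C_1\ln(m(n)+2)\sum_{j=0}^{m(n)+1}(p-1)^j.$$
In particular, $m(n)\to\infty$. For $p>2$, this gives $\ln\ln n\le(1+o(1))\,m(n)\ln(p-1)$. For $p=2$, it gives $\ln n\le C_1(m(n)+2)\ln(m(n)+2)$. Both assertions follow. ∎

## 5. Illustrative examples

The examples are analytic; no numerical experiments are reported.

**Example 5.1.** This example shows that choosing the stepsizes of (1.1) within the range used in [16] cannot make up for the loss of pseudomonotonicity. Let $K=\mathbb R^2$, $(s,t)^\perp=(-t,s)$, $\psi(t)=\min\{\max\{t-1,0\},1\}$ and
$$G(x)=\psi(\|x\|)\,x^\perp/\|x\|,\qquad G(0)=0.$$
This operator is $1$-Lipschitz, $0$ is a Minty solution, and the solutions form the closed unit disc. Run (1.1) from $x_0=y_0$ outside the disc, with arbitrary $\lambda_n\in(0,\frac13]$. Put $\beta_n=\psi(\|x_n\|)$ and $s_n=\|x_{n+1}-x_n\|$.

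Suppose that $\beta_n>0$ and $\|y_n-x_n\|\le\beta_n$, as is true for $n=0$. Then $\|G(y_n)\|\le\min\{1,2\beta_n\}$, so $s_n\le\frac13$ and $\|x_{n+1}\|>1$. Since $G(y_n)\perp y_n$, we have $\|x_{n+1}\|^2\ge\|x_n\|^2-2s_n\beta_n$. Hence
$$\beta_{n+1}\ge(1-s_n)\beta_n\ge\tfrac23\beta_n\ge\|y_{n+1}-x_{n+1}\|,$$
and these estimates hold for all $n$ by induction.

If $x_n$ converged to a solution $\bar x$, then $\|\bar x\|=1$, $\beta_n\to0$ and $y_n\to\bar x$. Thus $\langle x_n-x_{n+1},\bar x^\perp\rangle\ge s_n/2$ for large $n$, which gives $\sum s_n<\infty$. But then $\beta_n\ge\beta_0\prod_{j\ge0}(1-s_j)>0$, a contradiction. Algorithm 1 converges to a solution of this problem by Corollary 4.1.

**Example 5.2.** Formula (3.3) gives the following bounds on the number of stored half-spaces. In the first row, $\|x_t-x_s\|^2\le a_t-a_s$ for all $s<t$, which gives the stated jump bound.

| Rule | $n=10^3$ | $n=10^6$ | $n=10^{12}$ | Bound on $J(\varepsilon)$ |
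|---|---|---|---|---|
| keep every cut | $10^3$ | $10^6$ | $10^{12}$ | $(D/\varepsilon)^2$ |
| $T_k=4^k$ | 5 | 10 | 20 | $48(D/\varepsilon)^2$ |
| $T_k=2^{2^{k-1}}$ | 5 | 6 | 7 | $192(D/\varepsilon)^3$ |

## 6. Conclusion

Under Assumption 1, a self-adaptive hybrid Popov method converges strongly without monotonicity or weak continuity, and its memory may grow as slowly as desired. Among local hybrid methods in infinite dimension, unbounded memory is necessary and sufficient for convergence. For each $p>2$, memory $(1+o(1))\ln\ln n/\ln(p-1)$ is necessary and sufficient for a uniform $O(\varepsilon^{-p})$ jump bound.

At $p=2$, a factor $\ln\ln n$ remains between our bounds. The lower bounds do not cover randomized methods, methods that evaluate the operator far from the current iterate, or methods outside the hybrid format.

## References

1. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
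2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* 63 (1994).
3. A. Chakraborty, A. Nedić, Popov mirror-prox method for variational inequalities, arXiv:2507.23395.
4. L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.
5. B. V. Dinh, D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, *J. Comput. Appl. Math.* 302 (2016).
6. B. V. Dinh, T. T. H. Thanh, B. T. Tuyen, J.-S. Chen, The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces, *Optim. Lett.* (2026), doi:10.1007/s11590-026-02328-3.
7. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.
8. D. V. Hieu, An extension of hybrid method without extrapolation step to equilibrium problems, arXiv:1510.08201.
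9. S. I. Lyashko, V. V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, in *Optimization and Its Applications in Control and Data Sciences*, Springer, 2016.
10. Yu. V. Malitsky, V. V. Semenov, A hybrid method without extrapolation step for solving variational inequality problems, *J. Global Optim.* 61 (2015).
11. M. Mirek, E. M. Stein, P. Zorin-Kranich, Jump inequalities via real interpolation, *Math. Ann.* 376 (2020).
12. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
13. L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes* 28 (1980).
14. M. V. Solodov, B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.* 87 (2000).
15. J. J. Strodiot, P. T. Vuong, T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, *J. Global Optim.* 64 (2016).
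16. N. Wairojjana, H. ur Rehman, N. Pakkaranang, A. Hussain, T. Khanpanuk, A self-adaptive Popov's extragradient method for solving equilibrium problems with applications, *J. Math. Anal.* 11 (2020).
17. M. Ye, An infeasible projection type algorithm for nonmonotone variational inequalities, *Numer. Algorithms* 89 (2022).
18. M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.* 60 (2015).
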